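\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle_L}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
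\numberwithin{equation}{section}

\title[Small Price Impact in Two-Sided Order Books]{Portfolio Choice with Small Transient Price Impact in Two-Sided Order Books}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We study finite-horizon mean-variance portfolio choice when trades move the midprice linearly and also widen the bid-ask spread. The spread may respond nonlinearly and recover slowly, which allows for square-root impact with power-law decay. For several assets with non-Markovian It\^o dynamics, under moment and nondegeneracy conditions, we show that the leading-order loss in the large-liquidity limit is the value of a control problem for turnover alone. For one risky asset with bounded, nondegenerate coefficients, concave power impact and fixed resilience, we solve this problem by a contraction. It is then asymptotically optimal to use a no-trade band, whose width is set by an endogenous, forward-looking spread. For linear impact on the spread, the loss in a highly resilient book varies by a sharp factor of $\sqrt3$, depending on whether the book recovers more slowly or more quickly than the investor rebalances.

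\section{Introduction}

An investor who follows a fluctuating target portfolio buys and sells the same assets many times. Her net order flow is modest even when her turnover is large. What she pays for liquidity therefore depends on which of these two quantities the market remembers.

In the model of \citet{GP16}, it remembers the net flow. Each trade incurs a temporary cost and shifts a price distortion that decays exponentially. \citet{EM19} analyze this model for general Markovian dynamics, in a ``critical regime'' where both frictions are small and the distortion decays as fast as the portfolio is rebalanced. They reach two conclusions. First, the loss accrues locally in time, at a rate set by the current volatility of the frictionless target. Second, it is asymptotically optimal to trade at a rate that is linear in the distortion and in the deviation from the target.

In a limit order book, however, a sale does not refill the ask side that a purchase has depleted. Two-sided versions of the model of \citet{OW13} take this into account, cf.\ \citet{AFS10,RS13,BV19}. Much less is known about portfolio choice in these models. \citet{BV19} solve a case in which the frictionless target is constant. \citet{KM14} show that a highly resilient book acts like a quadratic cost, and deduce that a linear trading rule is asymptotically optimal within a restricted class of competitors. Both papers assume linear impact and exponential decay. Empirical studies instead point to concave impact and power-law decay, compare \citet{G10}. With these features, the optimization problem has an infinite-dimensional state and need not be convex.

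The present study determines the leading-order loss for such two-sided books. We consider local mean-variance preferences, a finite horizon, and absolutely continuous strategies. The model has \emph{fast} linear frictions in the critical regime, which may act on both the midprice and the spread. It also has \emph{slow} frictions, whose decay is not rescaled. Their effect on the midprice is linear, but their effect on the spread is a general monotone function of past purchases and sales, subject to continuity and growth conditions.

Our first result, Theorem~\ref{thm:main}, separates the two time scales for any number of assets and non-Markovian It\^o dynamics. On the fast scale, the investor tracks a Brownian motion as well as a given turnover budget allows. On the slow scale, she allocates this budget across dates and states. The leading-order loss is the value of this allocation problem. The coefficient of \citet{EM19} is recovered as a special case.

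Our second result solves the allocation problem for one risky asset with bounded, nondegenerate coefficients and no fast frictions (Theorems~\ref{thm:explicit} and~\ref{thm:policy}). Suppose the half-spread is $\zeta(g*|\dot H|)^\delta$, where $\dot H$ is the trading rate, $\delta\in(0,1]$, and $g$ is a positive, continuous, locally integrable kernel. As $\zeta\to0$, the loss is of order $\zeta^{2/(3+\delta)}$ for every such kernel. For square-root impact, the order is $\zeta^{4/7}$. The optimum is approached by trading only outside the band of \citet{WW97}, computed for an \emph{endogenous} spread. This is the quoted half-spread plus the expected cost that today's trade imposes on future trades. It is found by iterating a contraction with modulus $(2-\delta)/3$. Both conclusions of the net-flow model thus change. The loss is no longer local in time, and the best linear tracking rule loses about $38\%$ more than the optimum for linear impact, and $32\%$ more for square-root impact.

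Our third result, Theorem~\ref{thm:res}, concerns the common approximation of a resilient book by a quadratic cost. For one asset and linear impact on the spread, this approximation gives the right loss in the limit where the book recovers much faster than the investor rebalances. If recovery is fast relative to the planning horizon but slow relative to rebalancing, it overstates the loss by a factor of $\sqrt3$. In the critical regime, the loss lies between these two values.

Small-cost asymptotics are well developed for costs that depend only on the current trade, see \citet{ST13,MMS17,CHM20,BCE21} and, for convergence rates, \citet{NV26}. The closest general result is that of \citet{CRT17}, who bound the cost of tracking an It\^o process from below by ergodic control problems for Brownian motion. Their costs have no memory, so that different dates decouple. Impact with general decay has mainly been studied for the \emph{signed} order flow. \citet{ANT24} solve the linear case, \citet{ABCNT25} treat nonlinear impact under a monotonicity condition, and \citet{L26} studies when such models admit price manipulation. Nonlinear impact of the signed flow is not covered here.

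The viscosity approach of \citet{EM19} relies on a finite-dimensional state and a quadratic corrector, neither of which is available in our setting. We instead cut strategies into blocks and repeat these periodically, as in the homogenization of integral functionals \citep{BD98}. The new difficulty is that the slow cost is a nonconvex functional of \emph{realized} turnover, which may concentrate on small sets of times. Bounds on expected turnover are therefore not sufficient. We construct an adapted budget that is asymptotically dominated by realized turnover on every time interval, and then use monotonicity in place of convexity.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:est} collects preliminary estimates. The lower and upper bounds for the loss are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and the results for one risky asset in Section~\ref{sec:one}. Appendix~\ref{sec:app} contains some auxiliary proofs.

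\subsection*{Notation}
Inequalities and positive parts of vectors are componentwise, and $\one=(1,\dots,1)^\top$. Symmetric matrices are ordered in the positive semidefinite sense. For $x\in\R^n$, we set $[x]=(x^+,x^-)\in\R^{2n}_+$ and $x^\sharp=(x/2,x/2)\in\R^{2n}$. The norm of $L^p(\Omega\times[0,T],\PP\otimes dt)$ is $\|\cdot\|_p$, and ``measure'' refers to $\PP\otimes dt$. Functions of time are extended by zero unless stated otherwise, and $(k*f)_t=\int_{-\infty}^tk(t-s)f_sds$. A kernel $k$ is of \emph{positive type} if $\int f^\top(k*f)dt\ge0$ for all square-integrable $f$ on the time interval in question. Generic constants are denoted by $c$.

\section{Model}\label{sec:model}

\subsection{Financial Market}
Fix a horizon $T>0$. We work on the canonical space of a $d$-dimensional Brownian motion $W$ with its augmented filtration. Conditional expectations at time $t$ are denoted by $\E_t$. There is a safe asset with price one, and there are $n$ risky assets with unaffected prices
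$$dS_t=\mu_tdt+\sigma_tdW_t,$$
for progressively measurable $\mu$ and $\sigma$. With the risk aversion $\gamma>0$, set $Q_t=\gamma\sigma_t\sigma_t^\top$.

\subsection{Trading and Optimization without Frictions}
The investor chooses positions $H$ to maximize $\E\int_0^T(H_t^\top\mu_t-\frac12H_t^\top Q_tH_t)dt$. The optimizer is the Merton portfolio $\cM=Q^{-1}\mu$, with value $V^0=\frac12\E\int_0^T\cM_t^\top Q_t\cM_tdt$. This is finite under the following condition, which is in force throughout.

\begin{asm}\label{asm:market}
There is $\underline m>0$ such that $Q\ge\underline mI_n$. Moreover, $d\cM_t=b_tdt+\nu_tdW_t$ for progressively measurable $b$ and $\nu$, and $\|Q\|_2+\|b\|_4+\|\nu\|_8<\infty$.
\end{asm}

\subsection{Trading and Optimization with Frictions}
A trading rate $\dot H$ is \emph{admissible} if it is progressively measurable and $\|\dot H\|_2<\infty$. The corresponding position is $H_t=\cM_0+\int_0^t\dot H_sds$. Purchases are executed at the prices $S+D+Z^\uparrow$ and sales at $S+D-Z^\downarrow$. Here, $D$ is the distortion of the midprice, and $Z=(Z^\uparrow,Z^\downarrow)\in\R_+^{2n}$ collects the markups on the two sides of the book. Both depend on current and past trades, as specified below. With the terminal position valued at the unaffected price, the goal functional is
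\begin{equation}\label{eq:goal}
\cJ(\dot H)=\E\int_0^T\Big(H_t^\top\mu_t-\frac12H_t^\top Q_tH_t-\dot H_t^\top D_t-[\dot H_t]^\top Z_t\Big)dt.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Large-Liquidity Regime}
For a small parameter $\e>0$, let
\begin{align}
D_t&=\frac{\e^2}2\Lambda\dot H_t+\int_0^t\Big(\e K\big(\tfrac{t-s}\e\big)+\e^2\Gamma(t-s)\Big)\dot H_sds,\label{eq:D}\\
Z_t&=\e\int_0^t\bar K\big(\tfrac{t-s}\e\big)[\dot H_s]ds+\e^{3/2}h_t\Big(\e^{1/2}\int_0^tG(t-s)[\dot H_s]ds\Big).\label{eq:Z}
\end{align}
We write $\cJ^\e$ for the resulting functional \eqref{eq:goal}, and $V^\e$ for its supremum over admissible rates. The frictions $\Lambda,K,\bar K$ are fast, and $\Gamma,G,h$ are slow. Any of them may vanish.

\begin{asm}\label{asm:cost}
\begin{enumerate}
\item[(i)] $\Lambda$ is symmetric and positive semidefinite. The kernels $K:(0,\infty)\to\R^{n\times n}$, $\bar K:(0,\infty)\to\R_+^{2n\times2n}$ and $\Gamma:(0,T]\to\R^{n\times n}$ are integrable and of positive type.
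\item[(ii)] For some $p\ge1$, the kernel $G:(0,T]\to\R_+^{p\times2n}$ is continuous and integrable. The random function $h:[0,T]\times\R^p_+\to\R^{2n}_+$ is adapted, continuous, and nondecreasing in its second argument. For some constants $c>0$ and $\delta\in(0,1]$,
$$|h_t(0)|\le c,\qquad|h_t(z)-h_t(z')|\le c\big(|z-z'|^\delta+|z-z'|\big).$$
\end{enumerate}
\end{asm}

This assumption is also in force throughout. It makes total trading costs nonnegative, so that there is no price manipulation.

\begin{example}\label{ex:GP}
Let $K(t)=Ce^{-Rt}$, with $R>0$ and symmetric positive definite $C$ and $\Lambda$, and let the other frictions vanish. These are the price dynamics of \citet{GP16} in the critical regime of \citet{EM19}.
\end{example}

\begin{example}\label{ex:book}
Let $n=1$, let $\Lambda,K,\bar K$ vanish, and let $\Gamma$ be any kernel as above. Fix $\delta\in(0,1]$, a continuous integrable kernel $g:(0,T]\to(0,\infty)$, and bounded, continuous, adapted processes $\lambda^0,\ell\ge0$. Suppose that
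$$Z^\uparrow_t=Z_t^\downarrow=\e^{3/2}\lambda^0_t+\e^{(3+\delta)/2}\ell_t\,(g*|\dot H|)_t^\delta.$$
We also allow the variant where each side is depleted separately, that is, where $|\dot H|$ is replaced by $2\dot H^+$ in $Z^\uparrow$ and by $2\dot H^-$ in $Z^\downarrow$. This describes a deep book with fixed resilience and impact size $\zeta=\e^{(3+\delta)/2}$. Square-root impact with power-law decay corresponds to $\delta=1/2$ and $g(t)=t^{-\beta}$, $\beta\in(0,1)$. Linear impact with exponential $g$ and constant $\Gamma$ gives the price dynamics of \citet{BV19}.
\end{example}

\subsection{Inputs for the Expansion}
The fast frictions enter through the functional
\begin{equation}\label{eq:F}
\cF(u)=\int_\R\Big(\frac12u_t^\top\Lambda u_t+u_t^\top(K*u)_t+[u_t]^\top(\bar K*[u])_t\Big)dt,\qquad u\in L^2(\R;\R^n).
\end{equation}
Let $B$ be a $d$-dimensional Brownian motion on its canonical space. Fix a positive definite $Q$, a matrix $\nu\in\R^{n\times d}$, and a \emph{turnover budget} $v\in(0,\infty)^n$. Let $\cU(v,\nu)$ be the set of progressively measurable $(u_t)_{t\ge0}$ for which, with $X_t=\int_0^tu_sds-\nu B_t$,
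\begin{equation}\label{eq:U}
\sup_{t\ge0}\E\big[|X_t|^4+|u_t|^4\big]<\infty,\qquad\lim_{L\to\infty}\sup_{s\ge0}\E\Big(\frac1L\int_s^{s+L}|u^i_t|dt-v^i\Big)^+=0\quad\text{for all }i.
\end{equation}
The \emph{tracking frontier} is the smallest long-run cost compatible with this budget,
\begin{equation}\label{eq:Phi}
\Phi(v,Q,\nu)=\inf_{u\in\cU(v,\nu)}\limsup_{L\to\infty}\frac1L\E\Big[\int_0^L\frac12X_t^\top QX_tdt+\cF(u1_{[0,L]})\Big].
\end{equation}

\begin{lem}\label{lem:Phi}
The function $\Phi$ is continuous, and convex and nonincreasing in $v$. Moreover,
\begin{equation}\label{eq:dom}
0\le\Phi(v,Q,\nu)\le c(1+|Q|)(1+|\nu|^4)\big(1+\max_i(v^i)^{-2}\big).
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The slow frictions enter through the cost of a flow $U\in L^2([0,T];\R^{2n}_+)$ of purchases and sales, and its restriction to balanced flows,
$$\cC(U)=\int_0^TU_t^\top h_t\big((G*U)_t\big)dt,\qquad\bar\cC(v)=\cC(v^\sharp).$$

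\subsection{Value Expansion}
Let $\cV$ be the set of progressively measurable, $(0,\infty)^n$-valued processes with $\|v\|_2<\infty$.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{asm:market} and~\ref{asm:cost} hold. Then
$$V^\e=V^0-\e\cL+o(\e),\quad\text{as }\e\to0,$$
where
\begin{equation}\label{eq:L}
\cL=\inf_{v\in\cV}\cI(v)<\infty,\qquad\cI(v)=\E\Big[\int_0^T\Phi(v_t,Q_t,\nu_t)dt+\bar\cC(v)\Big].
\end{equation}
\end{thm}
\begin{proof}
See Sections~\ref{sec:est}--\ref{sec:upper}.
\end{proof}

The position and the direction of trading have disappeared from \eqref{eq:L}. So has the slow midprice kernel $\Gamma$, because purchases and sales cancel in it. The target enters only through its volatility $\nu$, but the term $\bar\cC$ couples all dates. The frontier $\Phi$ is not explicit in general. It is, however, independent of the slow frictions and of the dynamics of the coefficients.

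\begin{rem}\label{rem:EM}
If $h=0$, then $\cL=\E\int_0^T\inf_v\Phi(v,Q_t,\nu_t)dt$ by Lemma~\ref{lem:Phi} and dominated convergence. In Example~\ref{ex:GP}, we have $\inf_v\Phi=\frac12\mathrm{Tr}(\nu\nu^\top A_2)$, where $A_2$ is the lower-right block of the Riccati solution of \citet{EM19}, see Appendix~\ref{sec:app}. Their loss rate, derived for a discounted Markovian problem, therefore also governs our finite-horizon problem without any Markovian structure.
\end{rem}

\subsection{Explicit Formulas for One Risky Asset}
For $n=1$, write $\chi_t=|\nu_t|^2=d\langle\cM\rangle_t/dt$. In both variants of Example~\ref{ex:book},
$$\bar\cC(v)=\int_0^T\big(\lambda^0_t+\ell_t(g*v)_t^\delta\big)v_tdt.$$
The marginal cost of turnover at time $t$ is therefore
\begin{equation}\label{eq:lambda}
\lambda_t(v)=\lambda_t^0+\ell_t(g*v)^\delta_t+\delta\,\E_t\int_t^Tg(s-t)\,\ell_s(g*v)_s^{\delta-1}v_sds,
\end{equation}
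where the last term is understood as an optional projection.

\begin{thm}\label{thm:explicit}
In the setting of Example~\ref{ex:book}, suppose that $Q,\chi,\ell$ are bounded and bounded away from zero. Then $\Phi(v,Q,\nu)=Q|\nu|^4/(24v^2)$. The map
\begin{equation}\label{eq:map}
v\mapsto\Big(\frac{Q\chi^2}{12\lambda(v)}\Big)^{1/3}
\end{equation}
is a contraction of $\{v\in\cV:\|\log v\|_\infty<\infty\}$ for the metric $\|\log v-\log v'\|_\infty$, with modulus $(2-\delta)/3$. Its fixed point $v^*$ is the unique minimizer of \eqref{eq:L}. Set
\begin{equation}\label{eq:band}
\Delta_t=\frac{\chi_t}{2v_t^*}=\Big(\frac{3\chi_t\lambda_t(v^*)}{2Q_t}\Big)^{1/3}.
\end{equation}
If $\lambda^0=0$, then $\cL=\frac{3+\delta}{1+\delta}\,\E\int_0^T\frac16Q_t\Delta_t^2dt$.
\end{thm}
\begin{proof}
See Section~\ref{sec:one}.
\end{proof}

To see the effect of long memory, take $\lambda^0=0$, constant $Q,\chi,\ell$, and $g(t)=t^{-\beta}$. Rescaling time and $v$ in \eqref{eq:L} shows that $\cL$ is proportional to $T^{1+2\delta(1-\beta)/(3+\delta)}$. The loss per unit of time thus grows with the horizon, although all coefficients are constant.

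\subsection{Almost-Optimal Policy}
The quantity $\e^{1/2}\Delta$ is the half-width of the no-trade region of \citet{WW97} for the proportional cost $\e^{3/2}\lambda(v^*)$. The next result shows that this band is optimal, and that optimal strategies must stay inside it.

\begin{thm}\label{thm:policy}
Suppose the prerequisites of Theorem~\ref{thm:explicit} hold.
\begin{enumerate}
\item[(i)] The feedback rates
$$\dot H^{\e,\kappa}_t=-\frac\kappa\e\sgn(H_t-\cM_t)\big(|H_t-\cM_t|-\e^{1/2}\Delta_t\big)^+$$
satisfy $\lim_{\kappa\to\infty}\lim_{\e\to0}\e^{-1}\big(V^\e-\cJ^\e(\dot H^{\e,\kappa})\big)=0$.
\item[(ii)] Let $\dot H^\e$ be any admissible rates with $\cJ^\e(\dot H^\e)=V^\e+o(\e)$. Then $\e^{1/2}\int_I|\dot H^\e_t|dt\to\int_Iv^*_tdt$ in probability for all compact intervals $I\subset(0,T]$, and
$$\E\int_0^T\big(\e^{-1}(H^\e_t-\cM_t)^2-\Delta_t^2\big)^+dt\to0.$$
\item[(iii)] Let $\lambda^0=0$. Consider the linear rules $\dot H_t=-\e^{-1}\kappa_t(H_t-\cM_t)$, where $\kappa$ is progressively measurable, bounded, bounded away from zero, and independent of $\e$. The minimum of $\lim_{\e\to0}\e^{-1}(V^0-\cJ^\e(\dot H))$ over these rules is
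$$(6/\pi)^{(1+\delta)/(3+\delta)}\cL.$$
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:one}.
\end{proof}

\subsection{The Role of Resilience}
Let $k:(0,\infty)\to(0,\infty)$ be continuous and of positive type, with $\bar k=\int_0^\infty k(t)dt<\infty$. Set $k_r(t)=rk(rt)$ and consider
\begin{equation}\label{eq:block}
n=1,\qquad D=0,\qquad Z^\uparrow=Z^\downarrow=\e^2\,k_r*|\dot H|.
\end{equation}
As the resilience $r$ grows, the cost of any fixed strategy converges to the quadratic cost $\e^2\bar k\int_0^T\dot H_t^2dt$. Theorem~\ref{thm:main} covers both $r=R$, as a slow friction, and $r=R/\e$, as a fast one.

\begin{thm}\label{thm:res}
In the model \eqref{eq:block}, suppose that $Q$ and $\chi$ are bounded and bounded away from zero. Set $\cL_0=\E\int_0^T\chi_t(Q_t\bar k/6)^{1/2}dt$.
\begin{enumerate}
\item[(i)] For $r=R$, we have $\cL\le\cL_0$, and $\cL\to\cL_0$ as $R\to\infty$.
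\item[(ii)] For $r=R/\e$, we have $\cL_0\le\cL\le\sqrt3\,\cL_0$. Moreover, $\cL\to\cL_0$ as $R\to0$ and $\cL\to\sqrt3\,\cL_0$ as $R\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:one}.
\end{proof}

The value $\sqrt3\,\cL_0$ is the loss coefficient for the quadratic cost, compare \citet{MMS17}. It is too large for intermediate resilience, because the book then responds to average turnover and does not penalize short bursts of trading at the edges of a band.

\section{Outline of the Proof and Initial Estimates}\label{sec:est}

\subsection{Outline of the Proof}
For an admissible rate, set $X=\e^{-1/2}(H-\cM)$ and $u=\e^{1/2}\dot H$. Then
\begin{equation}\label{eq:state}
\int_0^tu_sds=\e X_t+\e^{1/2}(\cM_t-\cM_0).
\end{equation}
Define $\cF^\e(u)=\e\cF(u_{\e\,\cdot})$, $\cP(u)=\int_0^Tu_t^\top(\Gamma*u)_tdt$, and
$$F^\e(X,u)=\E\Big[\int_0^T\frac12X_t^\top Q_tX_tdt+\cF^\e(u)\Big].$$
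Completing the square in \eqref{eq:goal} splits the rescaled loss into three nonnegative terms,
\begin{equation}\label{eq:loss}
\e^{-1}\big(V^0-\cJ^\e(\dot H)\big)=F^\e(X,u)+\E\cP(u)+\E\cC([u]).
\end{equation}
In Section~\ref{sec:lower}, we extract from any strategy a budget $v$ for which $\cI(v)$ is at most slightly larger than \eqref{eq:loss}. In Section~\ref{sec:upper}, we conversely turn any budget into a strategy.

\subsection{The Fast Costs}
Write $\cF=\cF_0+\cF_1$, where $\cF_1$ is the term in \eqref{eq:F} that involves $\bar K$, and define $\cF^\e_0,\cF_1^\e$ accordingly. Let $\psi(t)=\int_t^\infty(|K(s)|+|\bar K(s)|)ds$, which decreases to zero.

\begin{lem}\label{lem:fast}
The functionals $\cF_0$ and $\cF_1$ are convex, continuous, translation invariant, and lie between $0$ and $c\int|u_t|^2dt$. If $(I_j)$ is a partition of $\R$ into intervals and $d(t)$ is the distance from $t$ to their endpoints, then
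\begin{equation}\label{eq:glue}
\Big|\cF^\e(u)-\sum_j\cF^\e(u1_{I_j})\Big|\le\int\psi(d(t)/\e)|u_t|^2dt.
\end{equation}
The same bound holds for $\cF_0^\e$, and $\cF_1^\e(u)\ge\sum_j\cF_1^\e(u1_{I_j})$.
\end{lem}
\begin{proof}
The quadratic forms involved are nonnegative by assumption and bounded by Young's inequality. The form associated with $\bar K$ is also nondecreasing on nonnegative functions. As $u\mapsto[u]$ is componentwise convex, $\cF_1$ is convex.

For \eqref{eq:glue}, we may take $\e=1$. The difference is an integral over pairs $s<t$ in different intervals, for which $t-s\ge d(t)\vee d(s)$. Its integrand is bounded by $\frac12(|K|+|\bar K|)(t-s)(|u_t|^2+|u_s|^2)$. For $\cF_1$, the integrand is nonnegative.
\end{proof}

The square root of a nonnegative, convex, positively $2$-homogeneous functional is subadditive. This \emph{triangle inequality} applies to $(X,u)\mapsto F^\e(X,u)+\E\cP(u)$ and to the cost in \eqref{eq:Phi}.

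\subsection{The Slow Costs}

\begin{lem}\label{lem:slow}
\begin{enumerate}
\item[(i)] On nonnegative processes, $U\mapsto\E\cC(U)$ is nondecreasing, and uniformly $\|\cdot\|_2$-continuous on bounded sets.
\item[(ii)] Let $U^\e,\tilde U^\e\ge0$ have square-integrable paths, with $\sup_\e\E(\int_0^T|U^\e_t|^2dt)^2<\infty$. Suppose that $(\int_I(U^\e_t-\tilde U^\e_t)dt)^+\to0$ in probability for every interval $I\subset[0,T]$. Then $\E(\cC(U^\e)-\cC(\tilde U^\e))^+\to0$.
\item[(iii)] If $\sup_\e\|u^\e\|_2<\infty$ and $\sup_t\E|\int_0^tu^\e_sds|^2\to0$, then $\E\cP(u^\e)\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from Assumption~\ref{asm:cost}(ii) and the inequalities of Young and H\"older. Part (iii) is immediate for step functions $\Gamma$, and follows in general by approximating $\Gamma$ in $L^1$.

For (ii), note that $0\le\cC(U)\le c(1+\int|U_t|^2dt)$. Setting $U^\e=0$ on $\{\int|U^\e_t|^2dt>m\}$ causes an error of at most $c/m$. We may therefore assume that the paths of $U^\e$ are uniformly bounded in $L^2$. By passing to subsequences, we may also assume that the hypothesis holds almost surely for all dyadic intervals. By bounded convergence, it suffices to argue for a fixed $\omega$, and along a further subsequence for which $U^\e$ converges weakly to some $U$.

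Convolution with $G$ is compact on $L^2([0,T])$, so $\cC(U^\e)\to\cC(U)$. To treat $\tilde U^\e$, consider the dyadic partition of level $l$. Replace $h_t(z)$ by its infimum over the cell containing $t$. Replace $G(t-s)$ by its entrywise infimum over the product of the cells containing $t$ and $s$, and by zero if these coincide. The resulting functional $\cC_l\le\cC$ is a continuous, nondecreasing function of the finitely many cell integrals of its argument. Hence $\liminf\cC(\tilde U^\e)\ge\cC_l(U)$. Finally, $\cC_l(U)\uparrow\cC(U)$ by the continuity of $G$ and $h$ and monotone convergence.
\end{proof}

Note that (ii) requires no bound on $\tilde U^\e$. This allows us to treat arbitrarily concentrated trading.

\section{A Lower Bound for the Loss}\label{sec:lower}

\subsection{A Single Block}
Fix $L\ge1$ and work on the canonical space of $B$, over the time interval $[0,L]$. A \emph{block} consists of $x\in\R^n$, a square-integrable progressively measurable rate $u$, a continuous target $Y$ with $Y_0=0$, and a measurable process $Q'$ of positive semidefinite weights. With $X_t=x+\int_0^tu_sds-Y_t$, define its cost, turnover and boundary error by
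\begin{gather*}
J=\frac1L\E\Big[\int_0^L\frac12X_t^\top Q'_tX_tdt+\cF(u)\Big],\qquad\bar v^i=\frac1L\E\int_0^L|u^i_t|dt,\\
r^2=\frac1L\E\Big[|X_0|^2+|X_L|^2+\int_0^L\psi\big(t\wedge(L-t)\big)|u_t|^2dt\Big].
\end{gather*}

\begin{lem}\label{lem:block}
For all $L\ge1$ and $m,\rho>0$, there is $\alpha\in(0,1]$ with the following property. If a block and constant matrices $Q\ge\underline mI_n$ and $\nu$ satisfy
\begin{gather}
|Q|+|\nu|+\frac1L\Big(|x|^2+\E\int_0^L|u_t|^2dt\Big)\le m,\label{eq:good1}\\
\E\Big[\sup_{t\le L}|Y_t-\nu B_t|^2+\int_0^L|Q'_t-Q|dt\Big]\le\alpha,\label{eq:good2}
\end{gather}
then, for a constant $c$ that depends only on $\cF$,
\begin{equation}\label{eq:blockineq}
\Phi\big(\bar v+(2r+\rho)\one,Q,\nu\big)^{1/2}\le J^{1/2}+c(1+m)r+\rho.
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: constant coefficients.} Let $Y=\nu B$, $Q'=Q$ and $|Q|\le m$. We prove \eqref{eq:blockineq} without its last term. Both sides are continuous in $u\in L^2$, so we may assume that $u$ is bounded.

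On each interval $[jL,(j+1)L)$, run a copy of $(X,u)$ driven by the increments of $B$ on that interval. Call the result $(\tilde X,\tilde u)$. The process $\tilde X$ has the jump $\xi_0=x$ at time zero and i.i.d.\ jumps $\xi_j$ at the times $jL$, $j\ge1$. These satisfy $\E|\xi_j|^2\le2Lr^2$. Set
$$\Xi_t=\sum_{jL\le t}e^{-(t-jL)}\xi_j.$$
The rate $\tilde u+\Xi$ leads to the deviation $\tilde X-\Xi$, which starts at zero. Both have bounded fourth moments.

The integral of $|\Xi|$ over $[s,t]$ is at most $|\Xi_s|+\sum_{s<jL\le t}|\xi_j|$, and $\E|\xi_j|/L\le2r$. The law of large numbers thus gives $\tilde u+\Xi\in\cU(\bar v+(2r+\rho)\one,\nu)$. By \eqref{eq:glue}, the long-run cost of $(\tilde X,\tilde u)$ is at most $J+r^2$. By Minkowski's inequality, $\E\int_{jL}^{(j+1)L}|\Xi_t|^2dt\le4Lr^2$. The triangle inequality now yields the claim.

\emph{Step 2: compactness.} Suppose the lemma fails along a sequence of data with $\alpha_l\to0$. Along a subsequence, $Q_l,\nu_l,x_l,\bar v_l,r_l$ converge, and $u_l$ converges weakly in $L^2$ to a progressively measurable $u$. The limits $Q,\nu,x,u$ define a block as in Step 1. The deviations $X_l$ and their terminal values converge weakly to those of this block. Convex continuous functionals are weakly lower semicontinuous, so
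$$\bar v\le\lim\bar v_l,\qquad r\le\lim r_l,\qquad\E\cF(u)\le\liminf\E\cF(u_l).$$
For $0<\eta<\underline m$, the indicator of $\{Q'_l\ge Q-\eta I_n\}$ tends to one in measure. Its product with $X_l$ therefore still converges weakly to $X$. Using lower semicontinuity for the weight $Q-\eta I_n$ and letting $\eta\to0$, we obtain $J\le\liminf J_l$. As $\Phi$ is continuous and nonincreasing in $v$, Step 1 shows that \eqref{eq:blockineq} holds for large $l$. This is a contradiction.
\end{proof}

\subsection{Construction of a Turnover Budget}

\begin{prop}\label{prop:lower}
Let $(X^\e,u^\e)$ correspond to admissible rates with $\sup_\e F^\e(X^\e,u^\e)<\infty$, and let $\eta>0$. Then there are $v^\e\in\cV$ such that, for all sufficiently small $\e$,
\begin{equation}\label{eq:ab}
\E\int_0^T\Phi(v^\e_t,Q_t,\nu_t)dt\le F^\e(X^\e,u^\e)+\eta,\qquad\E\bar\cC(v^\e)\le\E\cC([u^\e])+\eta.
\end{equation}
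Moreover, for every interval $I\subset[0,T]$,
\begin{equation}\label{eq:c}
\limsup_{\e\to0}\E\Big|\Big(\int_I\big((v^\e_t)^\sharp-[u^\e_t]\big)dt\Big)^+\Big|\le\eta.
\end{equation}
\end{prop}
\begin{proof}
We drop the index $\e$ from $X$ and $u$. The construction uses parameters $\theta,\rho\in(0,1)$ and $m,L\ge1$, which are chosen in this order at the end. Constants $c_\theta$ do not depend on $\rho,m,L,\e$. For $t<0$, set $\cM_t=\cM_0$ and $Q_t=\underline mI_n$.

\emph{Step 1: smoothing.} Write $\hat f_t=(\theta\e)^{-1}\int_{t-\theta\e}^tf_sds$. The rate $\hat u$ is supported on $[0,T+\theta\e]$. By convexity and translation invariance,
\begin{equation}\label{eq:smoothF}
\cF^\e(\hat u)\le\cF^\e(u).
\end{equation}
On $[0,T]$, its deviation is $X'=\hat X-\e^{-1/2}(\cM-\hat\cM)$, and \eqref{eq:state} gives
\begin{equation}\label{eq:uhat}
\theta\hat u_t=X_t-X_{t-\theta\e}+\e^{-1/2}(\cM_t-\cM_{t-\theta\e}).
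\end{equation}
The Burkholder--Davis--Gundy inequality yields $\|\cM-\cM_{\cdot-s}\|_4\le cs^{1/2}$ for $s\le1$. Also, $\|X\|_2\le c$ because $Q\ge\underline mI_n$. Hence $\|X'\|_2+\|\hat u\|_2\le c_\theta$.

Let $Q'=(\widehat{Q^{-1}})^{-1}$. Then $Q'\le\hat Q$ and $Q'\to Q$ in measure, so that $\|Q'\|_2\le c$ and $\|Q'-Q\|_1\to0$. The map $(x,P)\mapsto x^\top P^{-1}x$ is jointly convex, so $\hat X^\top Q'\hat X\le\widehat{X^\top QX}$. It follows that
\begin{equation}\label{eq:smoothX}
\|X'^\top Q'X'\|_1^{1/2}\le\|X^\top QX\|_1^{1/2}+c\theta^{1/2}.
\end{equation}

We also need to control $\hat u$ on $I_*=(T,T+\theta\e]$. There, \eqref{eq:uhat} holds with $X_T,\cM_T$ in place of $X_t,\cM_t$. Thus $\hat u=\check u+z1_{I_*}$, where $z=X_T/\theta$ and $\E\int_\R|\check u_t|^2dt\le c_\theta$. Let $z'$ be the component of $z$ orthogonal to the null space of the quadratic form $z\mapsto\cF_0(z1_{[0,\theta]})$, and set $\tilde u=\check u+z'1_{I_*}$. Since $\cF_0^\e$ is a nonnegative quadratic form,
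$$\cF_0^\e(\tilde u)=\cF_0^\e(\hat u),\qquad\e|z'|^2\le c_\theta\cF^\e_0(z1_{I_*})\le c_\theta\big(\cF^\e_0(\hat u)+\cF_0^\e(\check u)\big).$$
Hence $\E\int_\R|\tilde u_t|^2dt\le c_\theta$, and $\tilde u=\hat u$ on $[0,T]$.

\emph{Step 2: choice of blocks.} Consider the grid $t_j=a+j\e L$, $j\in\mathbb Z$, with distance function $d$. Averaging over $a\in[0,\e L)$ shows that, for some deterministic $a$,
\begin{equation}\label{eq:grid}
\E\Big[2\e\sum_{t_j\in[0,T]}|X'_{t_j}|^2+\int_\R\psi(d(t)/\e)|\tilde u_t|^2dt\Big]\le\bar r_L^2:=\frac{c_\theta}L\Big(1+\int_0^L\psi(t)dt\Big).
\end{equation}
Note that $\bar r_L\to0$ as $L\to\infty$.

Take an interval $I_j=[t_j,t_{j+1})\subset[0,T]$. Freeze the path of $W$ up to $t_j$, and set $B_s=\e^{-1/2}(W_{t_j+\e s}-W_{t_j})$. This gives a block with initial value $X'_{t_j}$, rate $\hat u_{t_j+\e s}$, target $\e^{-1/2}(\cM_{t_j+\e s}-\cM_{t_j})$, and weights $Q'_{t_j+\e s}$. Its cost, turnover and boundary error are known at time $t_j$. They define adapted step processes $J,\bar v,r$, which we set to zero outside these intervals. By Jensen's inequality and \eqref{eq:grid},
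$$\|\bar v\|_2\le c_\theta,\qquad\|r\|_2\le\bar r_L.$$
Now apply \eqref{eq:glue} to $\cF_0^\e(\tilde u)$ and the superadditivity from Lemma~\ref{lem:fast} to $\cF_1^\e(\hat u)$. Together with \eqref{eq:smoothF}, \eqref{eq:smoothX} and \eqref{eq:grid}, this gives
\begin{equation}\label{eq:J}
\|J\|_1^{1/2}\le F^\e(X,u)^{1/2}+c\theta^{1/2}+\bar r_L.
\end{equation}
With $\tau=\inf\{t:\int_0^t|\bar v_s|^2ds\ge m\}$, we define
$$v^\e=\bar v1_{[0,\tau]}+(2r+\rho)\one\in\cV.$$

\emph{Step 3: fast costs.} On $I_j$, let $(Q^\e,\nu^\e)$ be the average of $(Q,\nu)$ over $I_{j-1}$. These adapted step processes converge to $(Q,\nu)$ in $L^2$ as $\e\to0$. Call $(\omega,t)$ \emph{good} if $t\le\tau$ and $t$ lies in a block that satisfies \eqref{eq:good1} and \eqref{eq:good2} for the matrices $(Q^\e_t,\nu_t^\e)$.

Viewed as a step process, the left-hand side of \eqref{eq:good1} has $L^1$-norm at most $c_\theta$. By Doob's inequality, that of \eqref{eq:good2} has $L^1$-norm at most
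$$cL\big(\|\nu-\nu^\e\|_2^2+\e L\|b\|_2^2+\|Q'-Q^\e\|_1\big),$$
which tends to zero. Moreover, $\PP(\tau\le T)\le c_\theta/m$. The complement of the good set thus has measure at most $c_\theta/m+o(1)$.

Since $v^\e\ge\rho\one$, \eqref{eq:dom} bounds $\Phi(v^\e,Q,\nu)$ by the integrable process $c_\rho(1+|Q|)(1+|\nu|^4)$. For small $\e$, the integral over the complement of the good set is therefore at most $\eta_m$, where $\eta_m\to0$ as $m\to\infty$ for fixed $\theta,\rho$, uniformly in $L$.

On the good set, $(v^\e,Q^\e,\nu^\e)$ stays in a compact subset of the domain of $\Phi$ that does not depend on $\e$. By continuity and domination, replacing $(Q,\nu)$ by $(Q^\e,\nu^\e)$ there changes the integral by $o(1)$. Lemma~\ref{lem:block}, Minkowski's inequality and \eqref{eq:J} then give
\begin{equation}\label{eq:fastfinal}
\|\Phi(v^\e,Q,\nu)\|_1\le\Big(F^\e(X,u)^{1/2}+c\big(\theta^{1/2}+\rho+m\bar r_L\big)\Big)^2+\eta_m+o(1).
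\end{equation}

\emph{Step 4: slow costs.} Fix an interval $I$ and a coordinate $i$. In this step, $o(1)$ denotes convergence to zero in probability. The integrals $\int_{I_j}(|\hat u^i_t|-\bar v_t^i)dt$ are martingale differences with total variance at most $\e L\|\hat u\|_2^2$. The incomplete blocks at the ends of $I$ are negligible by the Cauchy--Schwarz inequality. Hence
$$\int_I\bar v_t^idt=\int_I|\hat u^i_t|dt+o(1).$$
By \eqref{eq:state} for $(X',\hat u)$, the process $P_t=\int_0^t\hat u_sds$ satisfies $\|P\|_2\to0$. Therefore $\E\sup_t|P_t|^2\le2\|P\|_2\|\hat u\|_2\to0$, so that purchases and sales balance. Moreover, $[\hat u]\le\widehat{[u]}$, and the first $\theta\e$ time units of $I$ contribute $o(1)$ to the integral of $[\hat u]$. Together,
\begin{equation}\label{eq:dominated}
\int_I\bar v_t^\sharp dt=\int_I[\hat u_t]dt+o(1)\le\int_I[u_t]dt+o(1).
\end{equation}
The paths of $\bar v1_{[0,\tau]}$ are uniformly bounded in $L^2$. Lemma~\ref{lem:slow}(ii) thus yields
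\begin{equation}\label{eq:slowfinal}
\limsup_{\e\to0}\big(\E\bar\cC(\bar v1_{[0,\tau]})-\E\cC([u])\big)\le0.
\end{equation}

\emph{Step 5: conclusion.} We have $\|\bar v\|_2\le c_\theta$ and $\|v^\e-\bar v1_{[0,\tau]}\|_2\le c(\rho+\bar r_L)$. Choose $\theta$ small, then $\rho$ small, then $m$ large, and finally $L$ large. Then \eqref{eq:fastfinal} gives the first inequality in \eqref{eq:ab}. The second follows from \eqref{eq:slowfinal} and Lemma~\ref{lem:slow}(i). Finally, \eqref{eq:c} follows from \eqref{eq:dominated} and bounded convergence.
\end{proof}

Apply Proposition~\ref{prop:lower} to almost optimal strategies, along any sequence $\e\to0$ for which \eqref{eq:loss} remains bounded. Adding the inequalities \eqref{eq:ab} and letting $\eta\to0$ shows that
\begin{equation}\label{eq:liminf}
\liminf_{\e\to0}\e^{-1}(V^0-V^\e)\ge\cL.
\end{equation}

\section{Asymptotically Optimal Portfolios}\label{sec:upper}

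\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:dom}, $\cL\le\cI(\one)<\infty$. In view of \eqref{eq:liminf}, it remains to show that $\limsup\e^{-1}(V^0-V^\e)\le\cI(v)$ for each $v\in\cV$. We may assume that $v$ takes values in a compact subset of $(0,\infty)^n$. Indeed, add a small constant and then truncate at a high level. By Lemmas~\ref{lem:Phi} and~\ref{lem:slow}(i), this increases $\cI(v)$ arbitrarily little.

\emph{Step 1: finitely many local strategies.} Fix $\rho>0$ and set $y_t=(v_t,Q_t,\nu_t)$. Choose a compact subset $A$ of the domain of $\Phi$ with $\|\nu1_{\{y\notin A\}}\|_4\le\rho$. By continuity, there are a finite Borel partition $A_1,\dots,A_N$ of $A$ and points $y_i=(v_i,Q_i,\nu_i)$ such that, for all $y=(v,Q,\nu)\in A_i$,
$$v_i\le v,\qquad Q_i\ge Q,\qquad|\nu_i-\nu|\le\rho,\qquad\Phi(y_i)\le\Phi(y)+\rho.$$
Pick $u_i\in\cU(v_i,\nu_i)$ with long-run cost at most $\Phi(y_i)+\rho$. For the complement $A_0$ of $A$, let $v_0$, $\nu_0$ and $u_0$ be zero, so that the deviation vanishes as well.

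Let $\iota_t$ be the index with $y_t\in A_{\iota_t}$. For $\alpha>0$, choose an adapted, $\{0,\dots,N\}$-valued step process $\iota'$ on a finite deterministic grid $(t_j)$, such that $\{\iota\ne\iota'\}$ has measure at most $\alpha$. Set $v'=v_{\iota'}$ and $\nu'=\nu_{\iota'}$. Below, $o_\alpha(1)$ vanishes as $\alpha\to0$ for fixed $\rho$.

\emph{Step 2: concatenation.} On $[t_j,t_{j+1})$, run the local strategy with index $\iota'_{t_j}$ in the time variable $s=(t-t_j)/\e$, driven by $B_s=\e^{-1/2}(W_{t_j+\e s}-W_{t_j})$. This defines a rate $\tilde u$ and a deviation $\tilde X$ that restarts from zero at each $t_j$. Their fourth moments are bounded uniformly in $t$, $\e$ and $\alpha$.

The error in \eqref{eq:glue} for the grid $(t_j)$ therefore vanishes in expectation as $\e\to0$. The set $\{\iota\ne\iota'\}$ contributes at most $c_\rho\|Q1_{\{\iota\ne\iota'\}}\|_2=o_\alpha(1)$ to the risk term. As the Brownian increments after $t_j$ are independent of $\iota'_{t_j}$, we obtain
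\begin{equation}\label{eq:upfast}
\limsup_{\e\to0}F^\e(\tilde X,\tilde u)\le\E\int_0^T\Phi(y_t)dt+2\rho T+o_\alpha(1).
\end{equation}
On each interval of the grid, $\int_{t_j}^t\tilde u_sds=\e\tilde X_t+\e^{1/2}\nu'_{t_j}(W_t-W_{t_j})$. Hence $\E\cP(\tilde u)\to0$ by Lemma~\ref{lem:slow}(iii). Together with \eqref{eq:U}, the same identity shows that, for every interval $I$,
\begin{equation}\label{eq:upturn}
\Big(\int_I\big([\tilde u_t]-(v'_t)^\sharp\big)dt\Big)^+\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: correction.} Let $\Xi$ start at zero, have the same jumps as $\tilde X$, and follow
$$d\Xi_t=-\e^{-1}\Xi_tdt+\e^{-1/2}(d\cM_t-\nu'_tdW_t)$$
in between. Then $u=\tilde u+\Xi$ and $X=\tilde X-\Xi$ satisfy \eqref{eq:state}. The contributions of the drift $b$ and of the finitely many jumps to $\|\Xi\|_4$ vanish with $\e$. For the stochastic integral, we use the Burkholder--Davis--Gundy and Jensen inequalities. This gives
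$$\limsup_{\e\to0}\|\Xi\|_4\le c\|\nu-\nu'\|_4\le c\rho+o_\alpha(1).$$
In particular, $u$ is admissible. By the triangle inequality, passing from $(\tilde X,\tilde u)$ to $(X,u)$ increases $(F^\e+\E\cP)^{1/2}$ by at most $c\|\Xi\|_4$. Since $[u]\le[\tilde u]+[\Xi]$, \eqref{eq:upturn} and Lemma~\ref{lem:slow}(ii) yield
$$\E\cC([u])\le\E\cC\big((v')^\sharp+[\Xi]\big)+o(1).$$
Here, $\|(v'-v)^+\|_2=o_\alpha(1)$. Now let $\e\to0$, then $\alpha\to0$, and then $\rho\to0$. By \eqref{eq:upfast} and Lemma~\ref{lem:slow}(i), the limit superior of \eqref{eq:loss} is at most $\cI(v)$.
\end{proof}

\section{Proofs for One Risky Asset}\label{sec:one}

\subsection{Tracking Error and Turnover}
Let $n=1$ and $\chi=|\nu|^2>0$, and write $\av{f}=\frac1L\E\int_0^Lf_tdt$. The factor $\sqrt3$ in Theorem~\ref{thm:res} comes from the two constants in the following lemma. The test functions in its proof are the classical correctors for proportional and quadratic costs, compare \citet{WW97,MMS17,CRT17}.

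\begin{lem}\label{lem:unc}
Every $u\in\cU(v,\nu)$ satisfies
$$\liminf_{L\to\infty}\av{X^2}\av{|u|}^2\ge\frac{\chi^2}{12},\qquad\liminf_{L\to\infty}\av{X^2}\av{u^2}\ge\frac{\chi^2}4.$$
\end{lem}
\begin{proof}
For $a>0$, let $w_a$ be an even function with $w_a''(x)=(a^2-x^2)^+$. Then $|w_a'|\le\frac23a^3$, and It\^o's formula gives
$$\tfrac\chi2\big(a^2-\av{X^2}\big)\le\tfrac\chi2\av{w_a''(X)}\le\tfrac23a^3\av{|u|}+o(1).$$
Any limit point $(x,\bar v)$ of $(\av{X^2},\av{|u|})$ therefore satisfies $x\ge a^2-4a^3\bar v/(3\chi)$ for all $a$. This forces $\bar v>0$, and $a=\chi/(2\bar v)$ gives the first claim. It\^o's formula for $X^2$ shows that $\av{Xu}\to-\chi/2$. The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

For $y=(\kappa,a,\chi)\in(0,\infty)\times[0,\infty)\times(0,\infty)$, consider the feedback $\phi_y(x)=-\kappa\sgn(x)(|x|-a)^+$. The invariant density of the controlled deviation is $p_y(x)\propto\exp(-\kappa((|x|-a)^+)^2/\chi)$. Since $\phi_yp_y=\frac\chi2p_y'$, its mean turnover is
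$$\mathsf v(y)=\int|\phi_y|p_y\,dx=\chi p_y(0)=\frac\chi{2a+\sqrt{\pi\chi/\kappa}}.$$
Let $\mathsf s(y)=\int x^2p_y\,dx$. For $a>0$, we have $\mathsf v\uparrow\chi/(2a)$ and $\mathsf s\to a^2/3$ as $\kappa\to\infty$. For $a=0$, we have $\mathsf s\mathsf v^2=\chi^2/(2\pi)$.

\begin{lem}\label{lem:avg}
\begin{enumerate}
\item[(i)] For constant $y$, the feedback $u=\phi_y(X)$ belongs to $\cU(\mathsf v(y),\nu)$. It satisfies $\av{X^2}\to\mathsf s(y)$ and $\sup_s\E|\int_s^{s+L}(|u_t|-\mathsf v(y))dt|^2\le c(1+L)$.
\item[(ii)] In Example~\ref{ex:book}, let $y_t=(\kappa_t,a_t,\chi_t)$ be progressively measurable with values in a compact set of parameters. For the feedback $u_t=\phi_{y_t}(X_t)$, the rescaled loss \eqref{eq:loss} converges to $\E[\int_0^T\frac12Q_t\mathsf s(y_t)dt+\bar\cC(\mathsf v(y))]$ as $\e\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

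\subsection{The Endogenous Spread}
The next proof uses two classical devices: the metric of \citet{T63}, and the logarithmic change of variables of geometric programming \citep{DPZ67}.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Here $\cF=0$, so Lemma~\ref{lem:unc} gives $\Phi\ge Q\chi^2/(24v^2)$. Equality follows from Lemma~\ref{lem:avg}(i), with $a=\chi/(2v)$ and $\kappa\to\infty$.

\emph{Step 1: contraction.} Let $\bar g(t)=\int_0^tg(s)ds$. Since $\bar g(s-t)\le\bar g(s)\le\bar g(T)$ and $\delta\le1$,
$$\bar g(T)^{\delta-1}\bar g(T-t)\le\int_t^Tg(s-t)\bar g(s)^{\delta-1}ds\le\bar g(T)^\delta/\delta.$$
One of $\bar g(t)$ and $\bar g(T-t)$ is at least $\bar g(T/2)>0$. Hence, if $\log v$ is bounded, then so is $\log\lambda(v)$. If $\|\log v-\log v'\|_\infty\le x$, then the three terms in \eqref{eq:lambda} change by factors of at most $1$, $e^{\delta x}$ and $e^{(2-\delta)x}$. Therefore \eqref{eq:map} is a contraction with modulus $(2-\delta)/3$ on a complete metric space. Its fixed point satisfies \eqref{eq:band} and
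\begin{equation}\label{eq:foc}
\lambda(v^*)v^*=\tfrac13Q\Delta^2=2\Phi(v^*,Q,\nu).
\end{equation}

\emph{Step 2: global optimality.} Let $v\in\cV$ with $\cI(v)<\infty$. Then $v$ and $1/v$ are square integrable, and so is $z=\log(v/v^*)$. Set $\bar z=(g*(v^*z))/(g*v^*)$. Jensen's inequality gives $g*v\ge(g*v^*)e^{\bar z}$. Using $e^x\ge1+x$, we obtain
$$(g*v)^\delta v\ge(g*v^*)^\delta v^*(1+z+\delta\bar z),\qquad v\ge v^*(1+z).$$
Integrate, apply Fubini's theorem to the term with $\bar z$, and use that $z$ is adapted. This yields
$$\E\bar\cC(v)\ge\E\bar\cC(v^*)+\E\int_0^T\lambda_t(v^*)v^*_tz_tdt.$$
Together with \eqref{eq:foc}, it follows that
\begin{equation}\label{eq:stab}
\cI(v)-\cI(v^*)\ge\E\int_0^T\tfrac16Q_t\Delta_t^2\big(e^{-2z_t}-1+2z_t\big)dt.
\end{equation}
Thus $v^*$ is the unique minimizer, and every minimizing sequence converges to it in measure. If $\lambda^0=0$, then Fubini's theorem gives $\E\int_0^T\lambda_t(v^*)v_t^*dt=(1+\delta)\E\bar\cC(v^*)$. The formula for $\cL$ now follows from \eqref{eq:foc}.
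\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:avg}(ii) with $a=\Delta$, by letting $\kappa\to\infty$.

For (iii), take $a=0$. The limiting loss is $\E[\frac6\pi\int_0^T\Phi(v_t,Q_t,\nu_t)dt+\bar\cC(v)]$, where $v=\sqrt{\chi\kappa/\pi}$ ranges over all elements of $\cV$ with bounded logarithm. After the substitution $v=(6/\pi)^{1/(3+\delta)}v'$, this equals $(6/\pi)^{(1+\delta)/(3+\delta)}\cI(v')$, which is minimal for $v'=v^*$.

It remains to prove (ii). Let $(X^\e,u^\e)$ correspond to $\dot H^\e$.

\emph{Step 1: turnover.} By \eqref{eq:ab} and \eqref{eq:stab}, the budgets $v^\e$ from Proposition~\ref{prop:lower} converge to $v^*$ in measure, as $\e\to0$ and then $\eta\to0$. By Fatou's lemma and \eqref{eq:ab}, the lower limits of $F^\e(X^\e,u^\e)$ and $\E\cC([u^\e])$ are at least the two corresponding terms of $\cI(v^*)$. The upper limit of their sum is at most $\cI(v^*)$. Hence
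\begin{equation}\label{eq:split}
\E\int_0^TQ_t(X_t^\e)^2dt\to\frac13\E\int_0^TQ_t\Delta_t^2dt,\qquad\E\cC([u^\e])\to\E\bar\cC(v^*).
\end{equation}
Set $N^\e_I=\int_I([u^\e_t]-(v_t^*)^\sharp)dt$. By \eqref{eq:c}, $(N_I^\e)^-\to0$ in $L^1$ for every interval $I$.

Now fix a dyadic interval $I$ at positive distance from zero, and recall the functionals $\cC_l$ from the proof of Lemma~\ref{lem:slow}. For all large $l$, the markups on $I$ in $\cC_l((v^*)^\sharp)$ exceed a constant $c_I>0$ that does not depend on $l$. Truncate the excess $(N_{I'}^\e)^+$ at one on each cell $I'$ of level $l$. Monotonicity and continuity of $\cC_l$ then give
$$\E\cC([u^\e])\ge\E\cC_l((v^*)^\sharp)+c_I\E\big[1\wedge|(N_I^\e)^+|\big]-o(1).$$
Letting $\e\to0$ and then $l\to\infty$, \eqref{eq:split} shows that $N_I^\e\to0$ in probability. This extends to all compact intervals $I\subset(0,T]$ by inner and outer approximation.

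\emph{Step 2: the band.} For constant $a>0$, It\^o's formula gives
$$\e\,dw_a(X^\e_t)=\Big(\frac{\chi_t}2w_a''(X_t^\e)+w_a'(X_t^\e)u_t^\e\Big)dt-\e^{1/2}w_a'(X_t^\e)d\cM_t.$$
Integrate over a compact interval $I\subset(0,T]$. Step 1 gives $\int_Iu^\e_tdt\to0$. As $w_a$ is Lipschitz, \eqref{eq:state} shows that the left-hand side vanishes in probability, and so does the last term. Therefore
$$\int_I\frac{\chi_t}2\big(a^2-(X_t^\e)^2\big)^+dt\le\frac23a^3\int_Iv_t^*dt+o(1)\quad\text{in probability}.$$
The integrands are uniformly bounded. By density of step processes, it follows that for every bounded measurable $\xi\ge0$,
$$\limsup_{\e\to0}\E\int_0^T\xi_t\big(a^2-(X^\e_t)^2\big)^+dt\le\E\int_0^T\xi_t\frac{4a^3v_t^*}{3\chi_t}dt.$$
Approximating $\Delta$ uniformly by processes with finitely many values, we obtain
$$\limsup_{\e\to0}\E\int_0^TQ_t\big(\Delta_t^2-(X^\e_t)^2\big)^+dt\le\frac23\E\int_0^TQ_t\Delta_t^2dt.$$
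The claim follows from \eqref{eq:split} and the identity $(x^2-\Delta^2)^+=x^2-\Delta^2+(\Delta^2-x^2)^+$.
\end{proof}

\subsection{Slow and Fast Resilience}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
The function $v\mapsto Q\chi^2/(24v^2)+\bar kv^2$ has the minimal value $a_0=\chi(Q\bar k/6)^{1/2}$. It is attained at $\bar v=(Q\chi^2/(24\bar k))^{1/4}$.

(i) Young's inequality gives $\bar\cC(\bar v)\le\bar k\int_0^T\bar v_t^2dt$, so $\cL\le\cI(\bar v)\le\cL_0$. Set $\lambda^R_t=\int_0^Tk_R(|t-s|)\bar v_sds$. As $k$ is of positive type, $\bar\cC(v)\ge\int_0^T\lambda_t^Rv_tdt-\bar\cC(\bar v)$. Hence
$$\cL\ge\E\int_0^T\Big(\inf_{v>0}\Big\{\frac{Q_t\chi_t^2}{24v^2}+\lambda^R_tv\Big\}-\bar k\bar v_t^2\Big)dt.$$
As $R\to\infty$, $\lambda^R\to2\bar k\bar v$ boundedly and in measure. For this limit, the infimum is attained at $\bar v_t$. The right-hand side thus converges to $\cL_0$.

(ii) By Remark~\ref{rem:EM} and dominated convergence, it suffices to prove the corresponding statements for $a_R=\inf_v\Phi(v,Q,\nu)$ with constant $Q$ and $\nu$. Here, $\cF(u)=\int|u_t|(k_R*|u|)_tdt$.

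\emph{Step 1: bounds.} We have $\cF(u)\le\bar k\int u_t^2dt$. The feedback $u=-(Q/(2\bar k))^{1/2}X$ therefore gives $a_R\le\sqrt3a_0$. For the lower bound, expand the nonnegative quadratic form of $k_R$ at $(|u|-\av{|u|})1_{[0,L]}$. As $\sup_t\E|u_t|<\infty$, this gives $\frac1L\E\cF(u1_{[0,L]})\ge\bar k\av{|u|}^2-o(1)$. Lemma~\ref{lem:unc} now yields $a_R\ge a_0$.

\emph{Step 2: $R\to0$.} Let $u=\phi_y(X)$. By Lemma~\ref{lem:avg}(i), the convolution $k_R*((|u|-\mathsf v(y))1_{[0,\infty)})$ tends to zero in $L^2(\PP)$ as $R\to0$, uniformly in time. Indeed, this is immediate for step functions $k$ and extends by approximation in $L^1$. Hence $\limsup_{R\to0}a_R\le\frac Q2\mathsf s(y)+\bar k\mathsf v(y)^2$. For $a=\chi/(2\bar v)$ and $\kappa\to\infty$, this bound tends to $a_0$.

\emph{Step 3: $R\to\infty$.} For $R\ge1$, choose $u$ with long-run cost at most $a_R+1/R$. Let $u'$ be the average of $u$ over the preceding $\theta\le1$ time units. Let $u''$ be the same average of $u'$, with deviation $X''$. As in Step 1 of the proof of Proposition~\ref{prop:lower}, we have for large $L$, with constants independent of $R$,
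$$\av{(u')^2}\le c_\theta,\qquad\av{(X'')^2}^{1/2}\le\av{X^2}^{1/2}+c\theta^{1/2}.$$
Convexity and $k\ge0$ give $\cF(u''1_{[0,L]})\le\cF(u1_{[0,L]})$. In $L^2([0,L])$, the norm of $u''-u''_{\cdot-s}$ is at most $2(1\wedge s/\theta)$ times that of $u'$. Therefore
$$\bar k\av{(u'')^2}\le\frac1L\E\cF(u1_{[0,L]})+c_\theta\int_0^\infty k(s)\Big(1\wedge\frac s{R\theta}\Big)ds.$$
The rate $u''$ again satisfies \eqref{eq:U}. By the second inequality in Lemma~\ref{lem:unc},
$$\liminf_{L\to\infty}\Big(\frac Q2\av{(X'')^2}+\bar k\av{(u'')^2}\Big)\ge\sqrt3a_0.$$
Letting $R\to\infty$ and then $\theta\to0$ gives $\liminf_{R\to\infty}a_R\ge\sqrt3a_0$.
\end{proof}

\appendix
\section{Additional Proofs}\label{sec:app}

\subsection{Additional Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
Take $u=-\kappa X$ with $\kappa=(1\wedge\min_iv^i)^2/(1+|\nu|^2)$. Then $X$ is an Ornstein--Uhlenbeck process with $\E|X_t|^2\le|\nu|^2/(2\kappa)$, so $\E|u^i_t|\le v^i$. Its exponential mixing gives $u\in\cU(v,\nu)$. Together with $\cF(u)\le c\int|u_t|^2dt$, this yields \eqref{eq:dom}.

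Monotonicity in $v$ is clear. The constraints \eqref{eq:U} and the cost in \eqref{eq:Phi} are jointly convex in $(u,v,\nu)$. Hence $\Phi$ is a finite convex function of $(v,\nu)$ on an open set, and so continuous in these variables. Joint continuity follows because $Q'\le(1+\eta)Q$ implies $\Phi(v,Q',\nu)\le(1+\eta)\Phi(v,Q,\nu)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:EM}]
Set $\Psi=\mathrm{diag}(2RC^{-1},Q)$, $N=\mathrm{diag}(-RI_n,0)$ and $\hat C=(C,I_n)^\top$. By \citet[Lemma 3.2]{EM19}, the Riccati equation
$$\Psi+NA+AN=A\hat C\Lambda^{-1}\hat C^\top A$$
has a symmetric positive definite solution $A$. Let $A_2$ be its lower-right $n\times n$ block. For $u\in\cU(v,\nu)$, set $\tilde D=K*u$ and $\xi=(\tilde D,X)$. Then
$$u_t^\top\tilde D_tdt=R\tilde D_t^\top C^{-1}\tilde D_tdt+\tfrac12d(\tilde D_t^\top C^{-1}\tilde D_t).$$
By It\^o's formula for $\frac12\xi^\top A\xi$, the long-run cost of $u$ equals
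$$\frac12\mathrm{Tr}(\nu\nu^\top A_2)+\limsup_{L\to\infty}\frac12\av{|\Lambda^{1/2}u+\Lambda^{-1/2}\hat C^\top A\xi|^2}.$$
The second term vanishes for $u=-\Lambda^{-1}\hat C^\top A\xi$. For this feedback, $\xi^\top A\xi$ is a strict Lyapunov function for the drift. Thus $\xi$ is a stable Ornstein--Uhlenbeck process, and $u\in\cU(v,\nu)$ for large $v$.
\end{proof}

\subsection{Additional Proofs for Section~\ref{sec:one}}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
All bounds below are uniform on compact sets of parameters. We have $x\phi_y(x)\le c-x^2/c$. It\^o's formula for $X^4$ and Young's inequality therefore give $\sup_t\E X_t^4\le c$. In (ii), this bound is uniform in $\e\le1$ because $\|b\|_4<\infty$.

Let $f_y$ be one of the functions $x^2,\phi_y^+,\phi_y^-$. Its mean $\bar f_y$ under $p_y$ is $\mathsf s(y)$ in the first case and $\mathsf v(y)/2$ in the others. The Poisson equation $\frac\chi2w''+\phi_yw'=f_y-\bar f_y$ has the $C^2$-solution given by
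$$w(0)=0,\qquad w'(x)=\frac2{\chi p_y(x)}\int_{-\infty}^x(f_y(z)-\bar f_y)p_y(z)dz.$$
Gaussian tail estimates yield $|w'(x)|\le c(1+|x|)$, and the equation then gives $|w''(x)|\le c(1+x^2)$. It\^o's formula for $w(X)$ shows that $\E|\int_s^{s+L}(f_y(X_t)-\bar f_y)dt|^2\le c(1+L)$. This proves (i).

For (ii), approximate $y$ by an adapted step process $y'$ on a deterministic grid, with values in the same compact set. On each step, apply It\^o's formula to $\e w(X)$, where $w$ is the solution for $y'$. The boundary terms and the integral with respect to $\cM$ vanish as $\e\to0$. The functions $\phi_y(x)$, $f_y(x)$ and $\bar f_y$ are Lipschitz in $y$ with constant $c(1+|x|)$. Hence, for every interval $I$,
$$\limsup_{\e\to0}\E\Big|\int_I\big(f_{y_t}(X_t)-\bar f_{y_t}\big)dt\Big|\le c\|y-y'\|_2.$$
The right-hand side can be made arbitrarily small. For $f_y=x^2$, approximating $Q$ in $L^2$ by bounded step processes gives the convergence of the risk term. For $f_y=\phi_y^\pm$, Lemma~\ref{lem:slow}(ii), applied in both directions, gives $\E\cC([u])\to\E\bar\cC(\mathsf v(y))$. Finally, $\E\cP(u)\to0$ by \eqref{eq:state} and Lemma~\ref{lem:slow}(iii).
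\end{proof}

\end{document}
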